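# Hardness of Bounded Estimation over Finite-State Channels: Limits on Improving the Topological Entropy Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-error capacity $C_0$ of a channel governs which unstable linear systems can be estimated across it with bounded error. Saberi, Farokhi and Nair proved that $1-2h_{ch}\le C_0\le 1-h_{ch}$ when additive noise is generated by a finite-state machine of topological entropy $h_{ch}$. We show that, unless P = NP, no polynomial-time algorithm narrows this interval in the worst case. For every fixed alphabet and every entropy level in $(0,1)$, it is NP-hard to tell whether $C_0$ is close to $1-h_{ch}$ or close to $\max\{1-2h_{ch},0\}$. For erasure channels with maximal erasure ratio $\tau$, the known bounds are $1-\tau-h_{ch}\le C_0\le1-\tau$. At small constant entropies, we show that telling $1-\tau$ from $1-\tau-h_{ch}/2$ is NP-hard under quasi-polynomial-time reductions. Both results give corresponding hardness of deciding bounded estimation, for any fixed plant whose entropy lies in $(0,1)$.

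## I. Introduction

An estimator that must keep its error bounded under every noise realization cannot tolerate occasional decoding failures. The relevant measure of its communication link is therefore the zero-error capacity $C_0$. For memoryless channels, an unstable linear plant can be tracked when $C_0$ exceeds the plant's topological entropy $h_{lin}$, and cannot be tracked when $C_0$ falls below it [3], [4].

Saberi, Farokhi and Nair [1] extended this criterion to finite-state channels. Since no formula for $C_0$ is available, they bounded it by quantities that are easily computed from the state diagram of the noise. For additive noise, estimation is possible if $h_{lin}+2h_{ch}<1$ and impossible if $h_{lin}+h_{ch}>1$. For erasures, it is possible if $h_{lin}+\tau+h_{ch}<1$ and impossible if $h_{lin}+\tau>1$. With feedback the gaps disappear: the capacity is $1-\tau$ for erasures [1], and is either zero or $1-h_{ch}$ for additive noise [2].

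Without feedback, the entropy alone does not determine $C_0$. The state diagram, however, contains much more information than its Perron eigenvalue. One could hope for better bounds from the coupled graph of [2], or from a linear or semidefinite program on the states. This paper asks how much any such method can achieve.

Computational obstacles are known for related problems. The ordinary capacity of channels whose state depends on the input can be uncomputable [5]. Semi-decidability of remote estimation over memoryless channels is studied in [6]. The closest work is that of Blondel, Jungers and Protasov [7], on codes whose differences avoid a list of patterns. They show that positivity of the capacity is NP-hard to decide when the patterns contain wildcards. Their problem is complementary to ours, in which every difference must *contain* a pattern that the noise cannot produce. The positive capacity guaranteed by their reduction also tends to zero with the size of the instance. We know of no earlier hardness of approximation result for the two channel classes of [1].

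### A. Our contribution

For additive noise, we prove that the bounds of [1] are optimal among polynomial-time computable bounds, in the worst case and unless P = NP. This holds for each bound separately, over every alphabet and at every entropy level in $(0,1)$. In particular, the entropy approximates $1-C_0$ within a factor of two, and every smaller factor is NP-hard to attain.

For erasures, we prove that at small constant entropies at least half of the gap in [1] must remain, unless NP has quasi-polynomial-time algorithms. We do not settle the other half. We do show that no anticode (clique) argument can reach it.

Both reductions start from the hardness of two-variable constraint satisfaction [8], [9]. The difference of two codewords encodes part of a labeling, and the noise machine guesses an error in that labeling. Guessing an error is a standard device for automata [10], and the comparison of local views follows [11]. The difficulty here is that a code of positive rate has differences that vanish on many positions. The encoding must survive this at almost no cost in rate. For erasures it must also survive arbitrary changes to those positions. For this we use a deterministic list-recovery variant of the stream decoding of tensor codes by Gupta, Guruswami and Singhal [12].

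### B. Paper organization

Section II states the models and the results that we quote. Section III introduces channels whose noise is organized in frames. Sections IV and V treat additive noise and erasures, respectively, and Section VI concludes. Most proofs are in the appendices.

### C. Notation

The input alphabet is $\mathcal X=\mathbb Z_q$, where $q\ge2$ is fixed. Logarithms are to base $q$ unless another base is shown. We write $a^+=\max\{a,0\}$ and $\mathcal K-\mathcal K'=\{x-x':x\in\mathcal K,\ x'\in\mathcal K'\}$. The support of a word $v$ is $\operatorname{supp}v$, and the size of the support is $\operatorname{wt}v$.

## II. Channel Models and Bounded Estimation

### A. Finite-state channels

A *noise machine* is a strongly connected directed graph without parallel edges. Its edges carry labels, and the edges leaving any one state have distinct labels. A *noise word* is the label sequence of a walk from an arbitrary initial state. The topological entropy is $h_{ch}=\log\lambda$, where $\lambda$ is the Perron eigenvalue of the adjacency matrix.

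In a *finite-state additive noise channel*, the labels lie in $\mathbb Z_q$ and the output is $y(t)=x(t)+v(t)$. In a *finite-state erasure channel*, the labels lie in $\{0,1\}$ and $x(t)$ is erased exactly when $v(t)=1$. The *maximal ratio* $\tau$ is the largest fraction of erasures on a cycle. An algorithm receives a channel as its labeled graph.

Two input words are *confusable* if they can produce the same output, possibly from different initial states. A *zero-error code* contains no two distinct confusable words. The capacity $C_0$ is the supremum of the rates of such codes. Concatenating zero-error codes gives a zero-error code. Theorems 6 and 4 of [1] state that

$$1-2h_{ch}\le C_0\le1-h_{ch}\qquad\text{(additive noise)},\tag{1}$$

$$1-\tau-h_{ch}\le C_0\le1-\tau\qquad\text{(erasures)}.\tag{2}$$

### B. Linear plants

A *plant* is a system $X(t+1)=AX(t)+V(t)$, $Y(t)=CX(t)+W(t)$ satisfying assumptions A1–A5 of [1]. That is, $(C,A)$ is observable and $A$ has an eigenvalue outside the unit circle. The initial state and the disturbances are uniformly bounded, and they are mutually unrelated with each other and with the channel noise. Zero disturbances are admissible. The entropy of the plant is $h_{lin}=\sum_i(\log|\lambda_i|)^+$, where the $\lambda_i$ are the eigenvalues of $A$.

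**Fact 1** ([1, Thm. 2]). Let the measurements of a plant be coded and sent over a finite-state channel with $C_0>0$. A coder-estimator with uniformly bounded error exists if $C_0>h_{lin}$, and does not exist if $C_0<h_{lin}$.

### C. Constraint systems

A *constraint system* over a finite set $\Sigma$ is a list of $m$ edges $(\nu_i,\nu_i')$ with $\nu_i\ne\nu_i'$, together with relations $\mathcal R_i\subseteq\Sigma^2$. A labeling $\sigma$ of the vertices satisfies edge $i$ if $(\sigma(\nu_i),\sigma(\nu_i'))\in\mathcal R_i$. The system is *satisfiable* if some labeling satisfies all edges. It is *$\gamma$-unsatisfiable* if every labeling satisfies fewer than $\gamma m$ edges.

**Fact 2** ([8], [9]). For every $\gamma>0$ there is a finite set $\Sigma$ such that it is NP-hard to distinguish satisfiable systems over $\Sigma$ from $\gamma$-unsatisfiable ones.

We take the vertex set to be $\{1,\dots,N\}$ with $N=2m$, allowing isolated vertices. By listing every edge several times, we may assume that $m$ exceeds any given constant. Asymptotic notation in the reductions refers to $m\to\infty$, with all other parameters fixed.

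## III. Frame Channels

Let $\mathcal V$ be a nonempty set of words of length $T$ over the noise alphabet. We call its members *frames*. A *program of width $w$* for $\mathcal V$ is a deterministic automaton that accepts exactly $\mathcal V$. Its states are arranged in layers $0,\dots,T$ of at most $w$ states each, and each transition advances one layer.

**Lemma 1.** From such a program one can construct, in time polynomial in $w$ and $T$, a noise machine whose noise words are the contiguous subwords of concatenations of frames. It satisfies $h_{ch}=\frac1T\log|\mathcal V|$ and, for erasures, $\tau=\frac1T\max_{v\in\mathcal V}\operatorname{wt}v$.

*Proof:* See Appendix A.

We call the resulting channel the *frame channel* of $\mathcal V$. The input differences that one frame can conceal form the set

$$\mathcal D=\begin{cases}\mathcal V-\mathcal V&\text{(additive noise)},\\ \{d\in\mathcal X^T:\operatorname{supp}d\subseteq\operatorname{supp}v\text{ for some }v\in\mathcal V\}&\text{(erasures)}.\end{cases}$$

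Our converses use the familiar code–anticode bound, in the following form.

**Lemma 2.** If $\mathcal K\subseteq\mathcal X^T$ is nonempty and $\mathcal K-\mathcal K\subseteq\mathcal D$, then $C_0\le1-\frac1T\log|\mathcal K|$.

*Proof:* See Appendix B.

Achievability needs more care, because the encoder does not know where the frames begin. A *marker* is a word with which every frame begins and which occurs nowhere else in a concatenation of frames.

**Lemma 3.** Let $\mathcal C\subseteq\mathcal X^T$ satisfy $(\mathcal C-\mathcal C)\cap\mathcal D=\{0\}$. In the additive case, assume also that there is a marker $\omega$ and that all words of $\mathcal C$ vanish on the first $|\omega|$ positions. Then $C_0\ge\frac1T\log|\mathcal C|$.

*Proof:* See Appendix B.

**Remark 1.** The unknown position of the frames makes the channel a compound channel. Lemma 3 is an instance of the principle of Gargano, Körner and Vaccaro [13] that one code can serve finitely many graphs at once; see also [14]. The group structure permits a short direct proof.

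## IV. Hardness of Estimation over Additive Noise Channels

We begin with the consequence for estimation.

**Proposition 1.** Fix a plant with $0<h_{lin}<1$ and a rational $h$ such that

$$h_{lin}+h<1<h_{lin}+2h.$$

For every $\varepsilon>0$, it is NP-hard to decide whether uniformly bounded estimation errors are achievable over a given finite-state additive noise channel, even if $|h_{ch}-h|\le\varepsilon$ is promised.

**Remark 2.** These inequalities describe the interior of the region left undecided by [1, Prop. 3]. Hardness therefore begins as soon as either condition of that proposition is relaxed by a constant.

The proposition follows from our main result.

**Theorem 1.** Fix $q\ge2$, a rational $h\in(0,1)$, and $0<\varepsilon<\frac12\min\{h,1-h\}$. Given a finite-state additive noise channel over $\mathbb Z_q$ with $|h_{ch}-h|\le\varepsilon$ and $C_0>0$, it is NP-hard to distinguish

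$$C_0\ge1-h-\varepsilon\qquad\text{from}\qquad C_0\le(1-2h)^++\varepsilon.\tag{3}$$

*Proof:* See Appendix C.

For Proposition 1, decrease $\varepsilon$ until $h_{lin}$ lies strictly between the two thresholds in (3), and apply Fact 1. The theorem also limits each side of (1) separately.

**Corollary 1.** Assume P $\ne$ NP, and let $q,h,\varepsilon$ be as in Theorem 1. Let $\underline C$ and $\overline C$ be polynomial-time computable rational functions of the channel, with $\underline C\le C_0\le\overline C$ for all finite-state additive noise channels over $\mathbb Z_q$. Among the channels with $|h_{ch}-h|\le\varepsilon$,

1. there is one with $C_0\ge1-h-\varepsilon$ and $\underline C\le(1-2h)^++\varepsilon$;
2. there is one with $C_0\le(1-2h)^++\varepsilon$ and $\overline C\ge1-h-\varepsilon$.

Moreover, no polynomial-time algorithm approximates $1-C_0$ within a constant factor smaller than two.

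*Proof:* We may assume that $\varepsilon$ is rational. If either item failed, comparing the corresponding function with its threshold would decide (3). For the last claim, take $h=1/2$ and let $\varepsilon$ be small. ∎

**Remark 3.** Unsatisfiable systems are mapped to channels of low capacity. Hence, unless NP = coNP, the second item extends to all converse bounds that have certificates verifiable in polynomial time, however hard the certificates are to find. In contrast, all channels in Theorem 1 have zero-error feedback capacity $1-h_{ch}$ by [2, Thm. 2].

### A. Encoding a labeling in a difference

Fix a rational $\gamma\in(0,1/4)$, and take a constraint system over the set $\Sigma$ of Fact 2. Choose an integer $b\ge1/\gamma$ with $2^b>|\Sigma|^2$, and put $G=\mathbb Z_q^b$.

There are $b\times b$ matrices $M_\alpha$ over $\mathbb Z_q$, indexed by $\alpha\in\Sigma^2$, that are invertible and have invertible pairwise differences. To see this, for each prime $p\mid q$ take the multiplication matrices of distinct nonzero elements of $\mathbb F_{p^b}$, and combine them by the Chinese remainder theorem. Define

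$$\mathcal W_\alpha=\{(y,M_\alpha y):y\in G\}\subset G^2.$$

These subgroups meet one another, $G\times\{0\}$ and $\{0\}\times G$ only in zero.

A *payload* is a word $d=(d_1,\dots,d_m)\in(G^2)^m$, with one *cell* for each edge. In cell $i$, a value $\xi$ *declares* $\alpha\in\mathcal R_i$ if $\xi\in\mathcal W_\alpha\setminus\{0\}$. It then proposes the two entries of $\alpha$ as labels for $\nu_i$ and $\nu_i'$. A value declares at most one pair.

A *flaw* is a tuple $F=(i,j,\xi,\xi')$, with $i\ne j$ and $\xi,\xi'\in G^2$, of one of two kinds:

- $\xi$ is nonzero and declares nothing in cell $i$;
- $\xi$ in cell $i$ and $\xi'$ in cell $j$ propose different labels for a common vertex.

A payload *has* this flaw if $d_i=\xi$ and $d_j=\xi'$. For each flaw, let $\mathcal U_F=\mathcal U_F^1\cup\mathcal U_F^2$, where

$$\begin{aligned}\mathcal U_F^1&=\{d:\ d_i=\xi,\ d_j=\xi',\ d_l\in G\times\{0\}\text{ for }l\ne i,j\},\\ \mathcal U_F^2&=\{d:\ d_i=d_j=0,\ d_l\in\{0\}\times G\text{ for }l\ne i,j\}.\end{aligned}$$

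We add one further index $F=\star$, for which $\mathcal U_\star$ is the set of payloads with fewer than $\gamma m$ nonzero cells. Finally, let $\Delta=\bigcup_F(\mathcal U_F-\mathcal U_F)$, where the union includes $\star$.

**Lemma 4.** The following hold.

1. $\log\sum_F|\mathcal U_F|=bm+O(\log m)$.
2. If the system is $\gamma$-unsatisfiable, then $\Delta=(G^2)^m$.
3. If the system is satisfiable, there is a set $\mathcal B$ of payloads with $(\mathcal B-\mathcal B)\cap\Delta=\{0\}$ and $\log|\mathcal B|\ge(1-3\gamma)bm$.

*Proof:* See Appendix C.

Thus noise with about $bm$ symbols of entropy destroys either all $2bm$ symbols of the payload or only about half of them. In the channel, a short header of the noise will name $F$. Two noise words that agree on the header must then use the same $F$.

## V. Hardness of Estimation over Erasure Channels

We call a problem *quasi-NP-hard* if satisfiability instances of size $s$ reduce to it in deterministic time $2^{O((\log s)^5)}$. Such a problem has no polynomial-time algorithm unless every problem in NP can be solved within this time bound.

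**Proposition 2.** For every fixed plant with $0<h_{lin}<1$, it is quasi-NP-hard to decide whether uniformly bounded estimation errors are achievable over a given finite-state erasure channel.

As before, we derive this from a statement about capacity.

**Theorem 2.** Fix $q\ge2$ and $\varepsilon\in(0,1/4)$. There is $c>0$ such that the following holds for all fixed rationals $\tau_0\in(0,1)$ and $0<h\le c(1-\tau_0)$. Given a finite-state erasure channel with input alphabet $\mathbb Z_q$, $|\tau-\tau_0|\le\varepsilon h$, $|h_{ch}-h|\le\varepsilon h$ and $C_0>0$, it is quasi-NP-hard to distinguish

$$C_0\ge1-\tau_0-\varepsilon h\qquad\text{from}\qquad C_0\le1-\tau_0-(\tfrac12-\varepsilon)h.\tag{4}$$

*Proof:* See Appendix E.

For Proposition 2, take $\varepsilon=1/8$ and a positive rational $h<\min\{c\,h_{lin},1-h_{lin}\}$. Choose a rational $\tau_0$ with $h/8<1-\tau_0-h_{lin}<3h/8$. Then Theorem 2 applies, $h_{lin}$ lies strictly between the thresholds in (4), and Fact 1 gives the claim.

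**Remark 4.** The gap in (4) is a constant. Hence, unless NP has quasi-polynomial-time algorithms, the capacity of binary finite-state erasure channels has no polynomial-time additive approximation scheme.

### A. Reading a labeling from a corrupted stream

The construction of Section IV does not transfer to erasures. An erasure pattern that conceals a difference also conceals every difference of smaller support. The adversary could therefore plant a flaw in two cells where the true difference is zero. Instead, we spread every label over the entire frame, in a form that a machine with little memory can read.

**Lemma 5.** Fix a rational $\eta\in(0,1)$, an integer $r\ge1$, a prime $p\ge4r/\eta^2$ and a finite set $\Sigma$. For each $N\ge2$ there are a length $n$ with $N\le n\le2^{O((\log N)^2)}$ and an encoding $\sigma\mapsto\chi(\sigma)$ from $\Sigma^N$ to $\mathbb F_p^n$, with the following property. To each vertex $\nu$ and each sequence $Z=(Z_1,\dots,Z_n)$ of subsets of $\mathbb F_p$ of size at most $r$, one can assign a list $\Lambda_\nu(Z)\subseteq\Sigma$ such that:

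1. if $\chi_i(\sigma)\in Z_i$ for at least $\eta n$ indices $i$, then $\sigma(\nu)\in\Lambda_\nu(Z)$;
2. $|\Lambda_\nu(Z)|\le2r/\eta^2$, and the list is empty if all $Z_i$ are empty;
3. a deterministic algorithm computes $\Lambda_\nu(Z)$ in one pass over $Z$, using $O((\log N)^5)$ bits of memory and polylogarithmic time per step.

*Proof:* See Appendix D.

### B. The limit of anticode converses

The second alternative in (4) is proved with Lemma 2. The next result, which uses Kleitman's compression method [15], shows that the coefficient $1/2$ is the best that such a proof can give.

**Proposition 3.** For any finite-state erasure channel, every nonempty set $\mathcal K\subseteq\mathcal X^n$ of pairwise confusable words satisfies

$$\log|\mathcal K|\le(\tau+h_{ch}/2)\,n+O(1),$$

where the constant depends only on the channel.

*Proof:* See Appendix F.

Table I summarizes the results.

**Table I.** Known bounds and hard gaps, up to arbitrarily small slack.

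| Channel | Bounds in [1] | Hard to distinguish | Entropy range | Reduction time |
|---|---|---|---|---|
| Additive noise | $(1-2h_{ch})^+$ and $1-h_{ch}$ | $(1-2h_{ch})^+$ and $1-h_{ch}$ | $(0,1)$ | polynomial |
| Erasure | $1-\tau-h_{ch}$ and $1-\tau$ | $1-\tau-h_{ch}/2$ and $1-\tau$ | small constants | quasi-polynomial |

## VI. Conclusion

Unless P = NP, topological entropy already gives the best worst-case guarantee that an efficient algorithm can give for the zero-error capacity of finite-state additive noise channels. Deciding bounded estimation is NP-hard throughout the interior of the region that the entropy conditions leave open. For erasure channels of small constant entropy, at least half of the known gap persists under a stronger complexity assumption.

These are worst-case statements about general state diagrams. Our diagrams are strongly connected, as the model requires, but they are periodic. Structured families such as sliding-window channels may admit better bounds. For erasures, we leave open whether the reduction can run in polynomial time, and whether the coefficient $1/2$ can be raised to one. The latter would require a converse beyond anticodes.

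## Appendix A. Proof of Lemma 1

Delete the states that lie on no accepting path, and identify the accepting states with the initial state. The resulting graph is strongly connected and generates the required words.

To remove parallel edges, replace each state $s$ by the pairs $(s,a)$, where $a$ is the label of an edge entering $s$. Each edge from $s$ to $s'$ with label $a'$ gives edges from all the pairs $(s,a)$ to $(s',a')$. This preserves strong connectivity, distinctness of outgoing labels and the set of noise words.

The walks of length $jT$ from a copy of the initial state correspond bijectively to $\mathcal V^j$. Hence $\lambda^T=|\mathcal V|$. The label of every cycle is a cyclic shift of a concatenation of frames, and every frame is the label of a cycle. This gives the formula for $\tau$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

*Lemma 2.* By concatenation, it suffices to consider a zero-error code $\mathcal F$ of length $jT$. Suppose that $x+\mathcal K^j$ and $x'+\mathcal K^j$ intersect for some $x,x'\in\mathcal F$. Then $x-x'\in\mathcal D^j$, so $x$ and $x'$ are confusable by noise that starts at the beginning of a frame. Hence $x=x'$. The translates are therefore disjoint, and $|\mathcal F|\,|\mathcal K|^j\le q^{jT}$. ∎

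*Lemma 3.* Number the channel uses from zero. A walk has *phase* $\phi\in\{0,\dots,T-1\}$ if its frames begin at the times congruent to $\phi$ modulo $T$. Fix an integer $B\ge1$. For $u\in\mathcal C^B$, define the block

$$f_\phi(u)=0^\phi\,u\,0^{T-\phi}\in\mathcal X^{(B+1)T}.$$

Put $J=BT^2$, $\Omega=\{1,\dots,J\}^2$ and $z_\phi=(\phi,\phi^2)$. A message is a map $u:\Omega\to\mathcal C^B$. Its codeword is the concatenation, in a fixed order, of the blocks

$$x_s=\sum_{\phi:\ s-z_\phi\in\Omega}f_\phi\big(u(s-z_\phi)\big),\qquad s\in\{1,\dots,J+T\}\times\{1,\dots,J+T^2\}.$$

Suppose that distinct messages $u,u'$, with codewords $x,x'$, give the same output under noise words $v,v'$. Let $\phi$ be the phase of a walk generating $v$. The linear function $\ell(s_1,s_2)=2\phi s_1-s_2$ satisfies

$$\ell(z_\phi)-\ell(z_\psi)=(\phi-\psi)^2>0\qquad(\psi\ne\phi).$$

Among the points where $u$ and $u'$ differ, choose $s^*$ maximizing $\ell$, and put $s=s^*+z_\phi$. For $\psi\ne\phi$ we have $\ell(s-z_\psi)>\ell(s^*)$. The terms indexed by these $\psi$ therefore cancel, leaving

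$$x_s-x'_s=f_\phi(u(s^*))-f_\phi(u'(s^*)).$$

All blocks have length divisible by $T$. Hence, on some complete frame of $v$, the difference $x-x'$ equals a nonzero word $d\in\mathcal C-\mathcal C$.

For erasures, equality of the outputs forces $d\in\mathcal D$. For additive noise, $v'-v=d$ on this frame, and $d$ vanishes on the first $|\omega|$ positions. So $v'$ contains the marker there and has a frame in the same place. Again $d\in\mathcal D$. Both cases contradict the hypothesis.

The code is thus zero-error, and its rate is at least $\big(\frac B{B+1}\big)^3\frac1T\log|\mathcal C|$. Let $B\to\infty$. ∎

## Appendix C. Proofs of Lemma 4 and Theorem 1 (additive noise)

### A. Proof of Lemma 4

*Item 1.* There is at least one flaw, and there are at most $m^2q^{4b}$. Each has $|\mathcal U_F|=2q^{b(m-2)}$. Also $|\mathcal U_\star|\le2^mq^{2\gamma bm}\le q^{3\gamma bm}\le q^{bm}$, because $b\ge1/\gamma$. The estimate follows.

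*Item 2.* Let $d$ be any payload. If $d$ has a flaw $F$, then $d\in\mathcal U_F^1-\mathcal U_F^2$, since the other cells can be written as $(y,z)=(y,0)-(0,-z)$.

If $d$ has no flaw, every nonzero cell declares a pair, and all proposed labels are consistent. They extend to a labeling that satisfies every edge whose cell is nonzero. Hence $d$ has fewer than $\gamma m$ nonzero cells. Since $0\in\mathcal U_\star$, we get $d\in\mathcal U_\star-\mathcal U_\star$.

*Item 3.* Let $\sigma$ satisfy all edges, and put

$$\mathcal W=\prod_{i=1}^m\mathcal W_{(\sigma(\nu_i),\sigma(\nu_i'))}.$$

This group has $q^{bm}$ elements, and none of them has a flaw. At most $2^mq^{2\gamma bm}$ of them have fewer than $2\gamma m$ nonzero cells. Greedy selection therefore gives $\mathcal B\subseteq\mathcal W$ with $\log|\mathcal B|\ge(1-3\gamma)bm$, in which distinct words differ in at least $2\gamma m$ cells.

Let $d\in\mathcal B-\mathcal B$ be nonzero. It has too many nonzero cells to lie in $\mathcal U_\star-\mathcal U_\star$. Now let $F$ be a flaw. Neither $d$ nor $-d$ has a flaw, so $d$ lies in neither $\mathcal U_F^1-\mathcal U_F^2$ nor $\mathcal U_F^2-\mathcal U_F^1$. Finally,

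$$\mathcal U_F^1-\mathcal U_F^1\subseteq(G\times\{0\})^m,\qquad\mathcal U_F^2-\mathcal U_F^2\subseteq(\{0\}\times G)^m,$$

and these groups meet $\mathcal W$ only in zero. Thus $d\notin\Delta$. ∎

### B. Proof of Theorem 1

Take a positive rational $\gamma\le\varepsilon/2$, and let $\mu=\min\{h,1-h\}$. Put

$$P_1=\lfloor(h-\mu)bm/\mu\rfloor,\qquad P_0=\lfloor(1-h-\mu)bm/\mu\rfloor.$$

*The channel.* A *body* consists of four parts, in this order:

- a header of fixed length $O(\log m)$ that names a flaw $F$ or $F=\star$;
- any payload in $\mathcal U_F$;
- $P_1$ arbitrary symbols;
- $P_0$ zeros.

Its length is $T'=bm/\mu+O(\log m)$. Let $\rho=\lceil\sqrt{T'}\rceil$. Cut the body at fixed places into $O(\rho)$ pieces of length at most $\rho$. Insert a zero before, between and after the pieces, and prepend $\omega=1^{\rho+1}$. The words so obtained form $\mathcal V$. The word $\omega$ is a marker, and $T=bm/\mu+O(\sqrt m)$.

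A program for $\mathcal V$ stores the header. If $F=\star$, it counts the nonzero cells. Otherwise it records which of $\mathcal U_F^1$ and $\mathcal U_F^2$ remain consistent with the symbols read. The program has polynomial width and can be built in polynomial time. By Lemmas 1 and 4,

$$h_{ch}=\frac{bm+P_1+O(\log m)}{T}=h+o(1).$$

All frames agree on the inserted zeros. Lemma 3, applied to the words supported on one such position, gives $C_0>0$.

*Unsatisfiable case.* Let $\mathcal K$ be the group of words supported on the payload and the $P_1$ arbitrary positions. If the system is $\gamma$-unsatisfiable, Lemma 4 shows that each word of $\mathcal K$ is the difference of two frames with the same header. By Lemma 2,

$$C_0\le1-\frac{2bm+P_1}{T}=1-h-\mu+o(1)=(1-2h)^++o(1).$$

*Satisfiable case.* Let $\mathcal C$ consist of the words that have payload in $\mathcal B$, are arbitrary on the $P_0$ noiseless positions, and vanish elsewhere. Suppose that $d\in\mathcal C-\mathcal C$ is the difference of two frames. These frames have the same header, so the payload of $d$ lies in $\Delta$ and is zero by Lemma 4. The frames also agree on the noiseless positions, so $d=0$. By Lemma 3,

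$$C_0\ge\frac{(1-3\gamma)bm+P_0}{T}=1-h-3\gamma\mu+o(1).$$

Since $3\gamma\mu\le3\varepsilon/4$, the promise and the alternatives in (3) hold for large $m$. Fact 2 completes the proof. ∎

## Appendix D. Proof of Lemma 5 (lists from a stream)

Let $t=\lceil\log_2N\rceil$. Let $Q$ be the least power of $p$ with $Q\ge\max\{pt,|\Sigma|\}$, so that $Q=O(t)$. Regard the vertices as points of $\{0,1\}^t$, and regard $\Sigma$ as a subset of $\mathbb F_Q$. Let $\hat\sigma:\mathbb F_Q^t\to\mathbb F_Q$ be the multilinear polynomial that equals $\sigma$ on the vertices and zero on the rest of $\{0,1\}^t$.

Put $n=Q^{t+1}$, and index the positions lexicographically by $(x,y)\in\mathbb F_Q^t\times\mathbb F_Q$. The encoding is

$$\chi_{x,y}(\sigma)=\operatorname{Tr}\big(y\,\hat\sigma(x)\big),$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_p$.

Fix a vertex $\nu$, with coordinates $\nu(1),\dots,\nu(t)$. For $a\in\mathbb F_Q$ and $j=t,t-1,\dots,0$, we define sets $\mathcal P_j(a)$ of words of length $Q^{t+1-j}$. The set $\mathcal P_t(a)$ contains only the word $(\operatorname{Tr}(ya))_y$. For $j<t$, a word $(w_z)_{z\in\mathbb F_Q}$ belongs to $\mathcal P_j(a)$ if there is $\beta\in\mathbb F_Q$ such that

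$$w_z\in\mathcal P_{j+1}\big(a+\beta(z-\nu(j+1))\big)\qquad\text{for all }z.$$

Two properties follow by downward induction on $j$.

(i) For $x\in\mathbb F_Q^j$, the part of $\chi(\sigma)$ indexed by the prefix $x$ belongs to $\mathcal P_j\big(\hat\sigma(x,\nu(j+1),\dots,\nu(t))\big)$. This holds because $\hat\sigma$ is affine in each variable. In particular, $\chi(\sigma)\in\mathcal P_0(\sigma(\nu))$.

(ii) If $a\ne a'$, a word of $\mathcal P_j(a)$ and a word of $\mathcal P_j(a')$ agree on at most a fraction $1/p+(t-j)/Q$ of the positions. For $j=t$ the fraction is exactly $1/p$. For $j<t$, the two affine functions of $z$ are distinct, so they coincide for at most one $z$, and induction applies to the other values of $z$. For $j=0$ the bound is at most $2/p$.

For a prefix $x\in\mathbb F_Q^j$, let $S_x(a)$ be the maximum, over $w\in\mathcal P_j(a)$, of the number of positions $i$ with prefix $x$ at which $w_i\in Z_i$. Define

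$$\Lambda_\nu(Z)=\{a\in\Sigma:S_\emptyset(a)\ge\eta n\}.$$

Item 1 follows from (i). The list is empty when all $Z_i$ are empty.

The size bound is a Johnson-type count. Let $R=|\Lambda_\nu(Z)|$, and for each $a$ in the list choose a word $w^a$ attaining $S_\emptyset(a)$. Let $k_i$ be the number of these words with $w_i^a\in Z_i$. The average of $k_i$ is at least $\eta R$. At position $i$, at least $k_i^2/r$ ordered pairs $(a,a')$ satisfy $w_i^a=w_i^{a'}$. Averaging over $i$ and using (ii) gives

$$\frac{\eta^2R^2}{r}\le R+\frac{2R^2}{p}\le R+\frac{\eta^2R^2}{2r}.$$

Hence $R\le2r/\eta^2$, which proves item 2.

For item 3, note that for a prefix of length $j<t$,

$$S_x(a)=\max_{\beta}\sum_zS_{xz}\big(a+\beta(z-\nu(j+1))\big).$$

For each such prefix of the current position, the algorithm keeps the $Q^2$ partial sums indexed by $(a,\beta)$. For the prefix of length $t$, it keeps $Q$ partial counts. When all positions with a given prefix have been read, it computes the values $S_x(a)$ and adds them to the sums one level up. Every stored number is at most $n$, so the memory is $O(tQ^2\log n)=O(t^5)$ bits. Each step takes time polynomial in $t$. ∎

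## Appendix E. Proof of Theorem 2 (erasures)

### A. The channel

Choose a positive rational $\eta\le\varepsilon/4$, an integer $r\ge1/\eta$, and a prime $p\ge\max\{q,4r/\eta^2\}$. Put $L=p^r$, $\kappa=\log L$ and $c=1/L$. Then $r\ge3$ and

$$1\le\log p\le\eta\kappa.\tag{5}$$

Apply Fact 2 with $\gamma=(\eta^2/2r)^2$. Then apply Lemma 5 with the resulting $\Sigma$ and with $N=2m$.

A *cell* now consists of $L$ consecutive channel uses, indexed by the polynomials over $\mathbb F_p$ of degree less than $r$. To a pair $\{f,g\}$ of distinct positions we associate the set

$$Z(\{f,g\})=\{a\in\mathbb F_p:f(a)=g(a)\},$$

which has fewer than $r$ elements. A sequence $\pi=(\pi_1,\dots,\pi_n)$ of pairs thus determines lists $\Lambda_\nu=\Lambda_\nu(Z(\pi_1),\dots,Z(\pi_n))$. We say that edge $i$ *rejects* $\pi$ if

$$\mathcal R_i\cap(\Lambda_{\nu_i}\times\Lambda_{\nu_i'})=\emptyset.$$

Put $T=\lceil2\kappa n/h\rceil$ and $P_1=\lfloor\tau_0T\rfloor$. A frame consists of four parts, in this order:

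- a header of $\lceil\log_2m\rceil$ bits that names an edge;
- $n$ cells with exactly two erasures each, where the sequence of erased pairs is rejected by the named edge;
- $P_1$ erased positions;
- $P_0$ unerased positions, which bring the length to $T$.

The header has length $o(T)$, since $n\ge m$. Also $Ln\le(1-\tau_0)T/2$, since $h\le(1-\tau_0)/L$ and $\kappa\ge1$. Hence $P_0>0$ for large $m$.

A program for the frames stores the edge and the erasures seen in the current cell. It runs the algorithm of Lemma 5 for the two endpoints of the edge. By Lemma 1, the channel can be built in time $2^{O((\log m)^5)}$.

### B. Entropy and maximal ratio

The values of a uniformly random polynomial of degree less than $r$ are three-wise independent. By the Bonferroni inequalities, it has no root in $\mathbb F_p$ with probability at least

$$\binom p2p^{-2}-\binom p3p^{-3}=\frac{p^2-1}{3p^2}\ge\frac14.$$

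So at least $L^2/8$ pairs have $Z=\emptyset$. A sequence of such pairs has empty lists and is rejected by every edge. Therefore

$$(L^2/8)^n\le|\mathcal V|\le mL^{2n}.$$

We have $\kappa n/T=h/2+o(1)$, and $\log8\le3\eta\kappa$ by (5). Every frame has weight $P_1+2n+O(\log m)$, and $2n/T\le\eta h$. Lemma 1 now gives

$$|h_{ch}-h|\le\tfrac32\eta h+o(1),\qquad|\tau-\tau_0|\le\eta h+o(1).\tag{6}$$

Lemma 3, applied to the words supported on the last $P_0$ positions, gives $C_0>0$.

### C. Unsatisfiable case

Let the system be $\gamma$-unsatisfiable, and suppose that no edge rejects some sequence $\pi$. Label each vertex independently and uniformly from its list, and arbitrarily if the list is empty. By item 2 of Lemma 5, each edge is satisfied with probability at least $\gamma$. Some labeling then satisfies at least $\gamma m$ edges, a contradiction. Hence every sequence of pairs occurs in some frame.

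Let $\mathcal K$ consist of the words that have a single nonzero symbol, equal to $1$, in each cell, are arbitrary on the $P_1$ erased positions, and vanish elsewhere. Two such words differ in at most two positions of each cell, so $\mathcal K-\mathcal K\subseteq\mathcal D$. By Lemma 2,

$$C_0\le1-\frac{P_1+\kappa n}{T}=1-\tau_0-\frac h2+o(1).\tag{7}$$

### D. Satisfiable case

Let $\sigma$ satisfy all edges, and write $\chi=\chi(\sigma)$. Regard the input symbols $0,\dots,q-1$ as distinct elements of $\mathbb F_p$. For a word $x\in\mathcal X^{Ln}$, form in each cell $i$ the two checksums

$$\sum_fx_{i,f},\qquad\sum_fx_{i,f}\,f(\chi_i)\qquad\text{in }\mathbb F_p.$$

Some set of at least $q^{Ln}/p^{2n}$ words has the same values of all $2n$ checksums.

Call two words *close* if they differ in fewer than $\eta n$ cells and in at most two positions of each cell. Each word is close to at most $2^n(Lq)^{2\eta n}$ words, including itself. Greedy selection gives a set $\mathcal B$ of words with equal checksums and no two distinct words close. By (5),

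$$\log|\mathcal B|\ge Ln-n\big(2\log p+1+2\eta(\kappa+1)\big)\ge Ln-7\eta\kappa n.$$

Suppose that distinct $x,x'\in\mathcal B$ differ only inside a sequence $\pi$ of pairs. They are not close, so they differ in at least $\eta n$ cells. Consider such a cell $i$, with $\pi_i=\{f,g\}$. The differences $\delta_f,\delta_g\in\mathbb F_p$ at these two positions are not both zero, and

$$\delta_f+\delta_g=0,\qquad\delta_f\,f(\chi_i)+\delta_g\,g(\chi_i)=0.$$

Thus $f(\chi_i)=g(\chi_i)$, which means that $\chi_i\in Z(\pi_i)$. By item 1 of Lemma 5, $\sigma(\nu)\in\Lambda_\nu$ for every vertex $\nu$. So no edge rejects $\pi$, and $\pi$ occurs in no frame.

Let $\mathcal C$ consist of the words that lie in $\mathcal B$ on the cells, are arbitrary on the last $P_0$ positions, and vanish elsewhere. We have shown that $(\mathcal C-\mathcal C)\cap\mathcal D=\{0\}$. By Lemma 3,

$$C_0\ge\frac{Ln-7\eta\kappa n+P_0}{T}=1-\tau_0-\frac72\eta h+o(1).\tag{8}$$

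Since $\eta\le\varepsilon/4$, the estimates (6)–(8) give the promise and the alternatives in (4) for large $m$. Fact 2 completes the proof. ∎

## Appendix F. Proof of Proposition 3 (anticodes)

Two words are confusable exactly when the positions where they differ lie in the support of one noise word. Fix a position $i$ and a symbol $a\ne0$, and let $\bar x$ denote $x$ with its $i$th symbol set to zero. Simultaneously replace by $\bar x$ every $x\in\mathcal K$ that has $x_i=a$ and $\bar x\notin\mathcal K$. This preserves $|\mathcal K|$.

It also preserves pairwise confusability. Only the case in which $x$ is replaced and $y$ is not needs checking. If $y_i\ne a$, the set of positions where the two words differ does not grow. If $y_i=a$, then $\bar y$ belonged to $\mathcal K$, and $\bar x,y$ differ in the same positions as $x,\bar y$.

Repeat these operations until none changes the set. The process ends, since every change reduces the total weight. The set $\mathcal K$ is then closed under setting symbols to zero. For $x,y\in\mathcal K$, set $y$ to zero on $\operatorname{supp}x$. The resulting word lies in $\mathcal K$ and differs from $x$ exactly on $\operatorname{supp}x\cup\operatorname{supp}y$. Hence $x$ and $y$ are both supported within the support of a single noise word $v$, and

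$$|\mathcal K|^2\le\sum_vq^{2\operatorname{wt}v}.$$

There are $O(\lambda^n)$ noise words of length $n$, each of weight at most $\tau n+O(1)$ [1, Prop. 1 and Lemma 1]. Taking logarithms proves the claim. ∎
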